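# The exact bias–variance frontier for the tail index of a right-censored Pareto-type distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel estimators of Necir and Soltane (2021) have a smaller asymptotic bias than Worms's estimator, and a larger variance. We ask how much variance that level of bias really requires. Among equivariant estimators built on $O(k)$ upper observations, we determine the least asymptotic variance compatible with a bias at most $\kappa$ times Worms's for all second-order parameters.

Let $b$ be the ratio of the tail indices of the censored and censoring variables. For $b\le\sqrt2$ the frontier is an explicit rational curve. Under weak censoring ($b<1$), a simple estimator has a smaller bias than Worms's and $1-b^4$ times its variance, and this factor is the best possible. Under strong censoring, Worms's bias remains compatible with $\sqrt k$-normality. As $b\to\infty$, it costs asymptotically $\frac{e}{4\pi b^2}\exp(\pi^2\sqrt{3b}/4)$ times the variance of the adapted Hill estimator.

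## 1. Introduction

### 1.1. Bias and variance in tail index estimation

Consider a sample from a cumulative distribution function (cdf) $F$ whose tail $\overline F:=1-F$ varies regularly with index $-1/\gamma_1<0$. The estimator of Hill (1975) averages the $k$ upper normalized log-spacings. Csörgő, Deheuvels and Mason (1985) replaced this average by a weighted one and found the best weights for a given second-order parameter. That parameter is unknown in practice, and the ranking of the usual estimators changes with it (de Haan and Peng, 1998). It is therefore desirable to have comparisons that hold for all of its values at once.

The closest general results known to us are the following. Drees (2001) obtained minimax bounds for $\gamma_1$ from a white noise approximation, with the size of the departure from a Pareto law prescribed. Low (1995) studied the least variance under a bias constraint in white noise models. Cline (1988) studied when one density kernel is uniformly better than another.

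## 2. The trade-off for censored data

Let $X\sim F$ be censored by an independent $Y\sim G$. We observe $n$ independent copies of $Z:=\min(X,Y)$, with cdf $H$, and of $\delta:=\mathbf 1\{X\le Y\}$. Throughout, $F$ and $G$ are continuous and belong to Hall's class: as $x\to\infty$,
$$
\overline F(x)=C_1x^{-1/\gamma_1}\big(1+D_1x^{-\beta_1}(1+o(1))\big),\qquad
\overline G(x)=C_2x^{-1/\gamma_2}\big(1+D_2x^{-\beta_2}(1+o(1))\big),\tag{2.1}
$$
with $C_i,\gamma_i,\beta_i>0$ and $D_i\in\mathbb R$. We set
$$
p:=\frac{\gamma_2}{\gamma_1+\gamma_2},\quad b:=\frac{\gamma_1}{\gamma_2}=\frac{1-p}p,\quad \gamma:=p\gamma_1,\quad C:=C_1C_2,\quad t:=\beta_1\gamma_1 .
$$
Thus $p$ is the limiting proportion of uncensored extremes and $-t$ is the second-order parameter of $F$. The sequence $k=k_n$ satisfies
$$
\sqrt k\,(k/n)^{\gamma\min(\beta_1,\beta_2)}\to\lambda\in(0,\infty).\tag{2.2}
$$
Write $\xi_j:=j\log(Z_{n-j+1:n}/Z_{n-j:n})$, and let $\delta_{[j]}$ be the indicator attached to $Z_{n-j+1:n}$. Put $\widehat p:=k^{-1}\sum_{j\le k}\delta_{[j]}$ and $\widehat b:=1/\widehat p-1$.

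Let $R_j$ be the ratio of the Kaplan–Meier survival estimates at $Z_{n-j+1:n}$ and $Z_{n-k:n}$. The estimator of Worms and Worms (2014), in the form used by Beirlant, Worms and Worms (2019), is $\widehat\gamma^{(W)}_{1,k}:=\sum_{j=2}^kR_j\xi_j/j$. The latter authors proved that, for $p>1/2$, $\sqrt k(\widehat\gamma^{(W)}_{1,k}-\gamma_1)$ converges in law to $\mathcal N(\lambda m,\sigma_W^2)$, where
$$
m:=-\mathbf 1\{\beta_1\le\beta_2\}\frac{\gamma_1^2\beta_1D_1C^{-\gamma\beta_1}}{1+t},\qquad
\sigma_W^2:=\frac{\gamma_1^2}{p\,(1-b^2)} .
$$
The bias constant $m$ is meaningful for every $p$. Indeed, Worms's estimator targets
$$
W(z):=\int_1^\infty\frac{\overline F(zx)}{\overline F(z)}\frac{dx}x ,
$$
and (2.1) gives $\sqrt k(W(z_n)-\gamma_1)\to\lambda m$ when $\overline H(z_n)=k/n$.

Necir and Soltane (2021) replace $R_j$ by $R_jK(R_j)$, where $K$ is a non-increasing density on $(0,1)$. For $p>1/2$, they find that this multiplies the asymptotic bias and variance by
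$$
g(t)=(1+t)\int_0^1s^tK(s)\,ds\qquad\text{and}\qquad h(p)=(1-b)\int_0^1s^{-b}K^2(s)\,ds .
$$
Their plots for three kernels show $g<1<h$. In fact Chebyshev's integral inequality gives $g\le1\le h$ for every non-increasing $K$. Guesmia, Necir and Meraghni (2025) obtain the same constants with Nelson–Aalen weights, and regard the larger variance as the price of the smaller bias.

Other estimators make the opposite exchange. The adapted Hill estimator (Einmahl, Fils-Villetard and Guillou, 2008) has the smaller variance $\gamma_1^2/p$, but up to $1/p$ times the bias. The families of Beirlant et al. (2019) and of Necir, Guesmia and Meraghni (2026) are $\sqrt k$-normal under strong censoring, again with a bias larger than $|m|$.

This leads to our question. *If the bias ratio must stay below $\kappa$ for all $t$, how small can the variance be? In particular, can both ratios be smaller than one?*

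### 2.1. A new estimator for $\gamma_1$

Call $L$ a *weight* if it is continuously differentiable on $(0,1]$ and $|L(u)|+u|L'(u)|=O(u^{-1/5})$. It may change sign. Define
$$
\widehat\gamma_{1,k}[L]:=\frac{\sum_{j=1}^kL(j/k)\,\xi_j}{\sum_{j=1}^kL(j/k)\,\delta_{[j]}},\qquad
g_L(t):=(1+t)\int_0^1u^{pt}L(u)\,du .
$$
Estimators are set to zero wherever their formula is undefined. The most useful member of this class will be
$$
\widehat\gamma^{\dagger}_{1,k}:=\frac{\sum_{j=1}^k\{2\widehat p-1+(1-\widehat p)\log(k/j)\}\,\xi_j}{\sum_{j=1}^k\{2\widehat p-1+(1-\widehat p)\log(k/j)\}\,\delta_{[j]}} .
$$

Section 3 states the results and Section 4 gives numerical values. The proofs occupy Section 5, and three auxiliary lemmas are collected in the Appendix.

## 3. Main results

**Theorem 3.1.** *Assume (2.1) and (2.2). Let $L_1,\dots,L_r$ be weights and let $\widehat c_i\to c_i$ in probability, where $L:=\sum c_iL_i$ has integral one. Then $\widehat p\to p$ in probability and, for every $0<p<1$,*
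$$
\sqrt k\Big(\widehat\gamma_{1,k}\Big[\sum\widehat c_iL_i\Big]-\gamma_1\Big)\overset{\mathcal D}{\to}
\mathcal N\Big(\lambda m\,g_L(t),\ \frac{\gamma_1^2}p\int_0^1L^2\Big).
$$

Our lower bound concerns a much larger class. A *tail estimator* is a statistic
$$
T_k=\Phi_k(\xi_1,\dots,\xi_{ck};\delta_{[1]},\dots,\delta_{[ck]}),
$$
where $c\ge1$ is any fixed integer and $\Phi_k$ is measurable and positively homogeneous of degree one in the $\xi_j$. Homogeneity says that $T_k$ transforms like $\gamma_1$ when the data are raised to a power. No linearity is required. The adapted Hill, Worms and Necir–Soltane estimators are examples, as are those of Bladt, Albrecher and Beirlant (2021).

Fix $\gamma_1,\gamma_2$ and $\kappa\ge1$. We call $T_k$ *$\kappa$-biased with variance $\sigma^2$* if the following holds for every model (2.1) with these two indices. There is a constant $m_T$, with $|m_T|\le\kappa|m|$, such that (2.2) implies
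$$
\sqrt k(T_k-\gamma_1)\overset{\mathcal D}{\to}\mathcal N(\lambda m_T,\sigma^2).
$$

Let $\mathbb H^2$ be the Hardy space of real power series $f(w)=\sum_{i\ge0}f_iw^i$ with $\|f\|^2:=\sum f_i^2<\infty$. Put
$$
\mathcal F(b,\kappa):=\big\{f\in\mathbb H^2:\ f(0)=1,\ \ (1+bw)|f(w)|\le\kappa\ \text{ for }0\le w<1\big\},
$$
$$
v(b,\kappa):=\min_{f\in\mathcal F(b,\kappa)}\|f\|^2 .
$$
The set $\mathcal F(b,\kappa)$ is closed and convex, and it contains $(1-w)^j$ for every integer $j\ge b$. So the minimum is finite and attained.

**Theorem 3.2.**

*(i) Every $\kappa$-biased tail estimator has variance $\sigma^2\ge\gamma_1^2\,v(b,\kappa)/p$.*

*(ii) For every $\kappa\ge1$ and $\epsilon>0$ there is a single tail estimator which, for all $\gamma_1,\gamma_2>0$, is $\kappa$-biased with variance at most $(1+\epsilon)\gamma_1^2\,v(b,\kappa)/p$.*

Hence $\kappa\mapsto v(b,\kappa)$ is the frontier, in units of the adapted Hill variance. It equals one for $\kappa\ge1/p$. The next two theorems evaluate it for smaller $\kappa$.

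For $0\le a<1$ put
$$
\Delta_a:=1+2ab-a^3b,\qquad \kappa_a:=\frac{(1+ab)^2}{\Delta_a},\qquad q_a:=\frac{b(1-a^2)^2}{\Delta_a},
$$
$$
L^{(0)}(u):=1-b-b\log u,\qquad L^{(a)}(u):=1+\frac{q_a}a\Big(1-\frac{u^{a/(1-a)}}{1-a}\Big)\quad(a>0).
$$
As $a$ runs through $[0,1)$, $\kappa_a$ increases from $1$ to $1/p$.

**Theorem 3.3.** *We have*
$$
v(b,\kappa_a)\ \ge\ 1+\frac{b^2(1-a^2)^3}{\Delta_a^2},
$$
*with equality if and only if*
$$
b(a+b)(1-a)\le2(1+ab)^2.\tag{3.1}
$$
*In that case $\widehat\gamma_{1,k}[L^{(a)}]$, computed with $\widehat b$ in place of $b$, is $\kappa_a$-biased and attains the bound of Theorem 3.2(i). Condition (3.1) holds for all $a$ when $p\ge\sqrt2-1$, and for all $p$ when $a\ge1/2$.*

The choice $a=0$ gives $\widehat\gamma^\dagger_{1,k}$. In particular, $v(b,1)=1+b^2$ exactly when $p\ge\sqrt2-1$.

**Theorem 3.4.** *Let $\theta:=\pi/2+\arcsin(1/\kappa)$. As $b/\kappa\to\infty$, with $\kappa\ge1$ fixed or not,*
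$$
v(b,\kappa)\sim\frac e{4\pi}\,\frac{\kappa^2}{b^2}\exp\Big\{\frac\pi2\sqrt{b\,(\theta^2-\pi^2/4)}\Big\}.
$$
*In particular,*
$$
v(b,1)\sim\frac e{4\pi b^2}\exp\Big(\frac{\pi^2}4\sqrt{3b}\Big).
$$

**Remark 3.1.** Some procedures estimate the second-order parameters from far more than $k$ observations; see Caeiro, Gomes and Pestana (2005) for complete data. These are not tail estimators. They nevertheless obey the same bound once the bias constraint is imposed along local alternatives.

To state this, let $G$ be exactly Pareto and let $z_n:=(n/k)^\gamma$. For $\alpha,\eta\ge0$, obtain $F_n$ from the Pareto cdf by multiplying its hazard rate on $z>z_n$ by $1+\eta k^{-1/2}(z/z_n)^{-\alpha/\gamma}$. The tail index of $F_n$ is $\gamma_1$ if $\alpha>0$, and $\gamma_1/(1+\eta k^{-1/2})$ if $\alpha=0$. Worms's functional satisfies $\sqrt k(1-W(z_n)/\gamma_1)\to\eta/(1+\alpha/p)$.

Now let $T_n$ be *any* statistic of the whole sample. Suppose that, along all these sequences,
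$$
\sqrt k(1-T_n/\gamma_1)\overset{\mathcal D}\to\mathcal N\big(\eta\mu(\alpha),\sigma^2/\gamma_1^2\big),\qquad \mu(0)=1,\qquad|\mu(\alpha)|\le\frac\kappa{1+\alpha/p}.
$$
Then $\sigma^2\ge\gamma_1^2v(b,\kappa)/p$. This is proved in Section 5.2.

### 3.1. Discussion on the asymptotic biases and variances

By Theorem 3.1, $\widehat\gamma^\dagger_{1,k}$ has asymptotic variance $\gamma_1^2(1+b^2)/p$. For $p>1/2$, its two ratios with respect to Worms's estimator are
$$
g(t)=1-\Big(\frac{(1-p)\,t}{1+pt}\Big)^2\qquad\text{and}\qquad h(p)=1-\Big(\frac{\gamma_1}{\gamma_2}\Big)^4.\tag{3.2}
$$
Both lie strictly between zero and one for every $t>0$. No tail estimator whose bias never exceeds Worms's has a smaller $h$.

For $p\le1/2$ the kernel variance integral diverges. Theorem 3.2 shows that Worms's bias can still be matched with a finite variance, and $\widehat\gamma^\dagger_{1,k}$ does so optimally down to $p=\sqrt2-1$.

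As $p\to0$ the trade-off becomes severe. By Theorem 3.4, a variance of the order of the adapted Hill variance forces $\kappa$ to be at least of order $1/p$. Sign changes in the weight also become essential. If $L\ge0$ has integral one and $g_L\le1$, differentiation at $t=0$ gives $\int L(u)\log(1/u)\,du\ge1+b$. Lemma 6.3 then gives $\int L^2\ge2e^{b-1}$, which is far above $v(b,1)$ for large $b$.

The smooth kernels $K_r\propto(1-s^2)^r$, $r=2,3,4$, used by Necir and Soltane can also be improved in both respects. The weight that does it is that of the QQ-estimator (Kratz and Resnick, 1996).

**Proposition 3.1.** *Let $1/2<p\le2/3$, $\mu:=p^{-1}\sum_{i=0}^r(2i+1)^{-1}$ and $k':=\lfloor ke^{2-\mu}\rfloor$. Then $\widehat\gamma_{1,k'}[-\log]$ has a strictly smaller asymptotic variance than the estimator with kernel $K_r$ at level $k$. It also has a strictly smaller absolute asymptotic bias whenever $m\ne0$.*

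### 3.2. Comparison at the optimal number of upper extremes

Let $p>1/2$ and $m\ne0$. An estimator with ratios $g$ and $h$ has asymptotic mean squared error (AMSE) equal to $h\sigma_W^2/k+g^2m^2(k/n)^{2pt}$. Relative to Worms's estimator, its optimal $k$ is multiplied by $(h/g^2)^{1/(1+2pt)}$, and its minimal AMSE by $(g^2h^{2pt})^{1/(1+2pt)}$. By (3.2), $\widehat\gamma^\dagger_{1,k}$ remains strictly better when each estimator uses its own optimal $k$.

## 4. Numerical study

The numbers below are evaluations of the asymptotic formulas; no simulation was run. Each entry gives the worst bias ratio $\kappa$, followed by the variance in units of $\gamma_1^2/p$.

The "power" row has the constants of Theorem 3.1 for $L(u)=\nu u^{\nu-1}$. These are the constants of the family of Beirlant et al. (2019) and, for $\nu>1$, of Necir et al. (2026). We chose $\nu$ to match the value of $\kappa$ in the row above it.

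| Estimator | $p=2/3$ | $p=1/2$ | $p=1/3$ |
|---|---|---|---|
| Worms | 1; 1.333 | 1; ∞ | 1; ∞ |
| $\widehat\gamma^\dagger_{1,k}$ ($a=0$) | 1; 1.25 | 1; 2 | (3.1) fails |
| $a=1/2$ | 1.087; 1.051 | 1.2; 1.12 | 1.455; 1.223 |
| Power | 1.087; 1.169 | 1.2; 1.8 | 1.455; ∞ |
| Adapted Hill | 1.5; 1 | 2; 1 | 3; 1 |

At $p=2/3$, Proposition 3.1 lowers the triweight variance from 3.604 to 3.345 in the same units. For $t=1$, the minimal AMSE of $\widehat\gamma^\dagger_{1,k}$ is 0.93, 0.84 and 0.67 times Worms's at $p=2/3$, $0.6$ and $0.55$ respectively.

## 5. Proofs

We first record the link between weights and $\mathbb H^2$. The Laguerre polynomials $\mathcal L_i$ give an orthonormal basis $\mathcal L_i(-\log u)$ of $L^2(0,1)$, and
$$
\int_0^1u^\alpha\mathcal L_i(-\log u)\,du=\frac{\alpha^i}{(1+\alpha)^{i+1}}.
$$
Associate $f=\sum f_iw^i$ with $L=\sum f_i\mathcal L_i(-\log u)$. Then
$$
\int_0^1L=f(0),\qquad\int_0^1L^2=\|f\|^2,\qquad g_L(t)=(1+bw)f(w)\ \text{ at }\ w=\frac{pt}{1+pt}.\tag{5.1}
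$$
If $f$ is a polynomial, then $L$ is a weight.

### 5.1. Proof of Theorem 3.1

Put $z_j:=Z_{n-j:n}$, $\Lambda_F:=-\log\overline F$ and $\Lambda_H:=-\log\overline H$. Define
$$
A_j:=j\{\Lambda_F(z_{j-1})-\Lambda_F(z_j)\},\qquad E_j:=j\{\Lambda_H(z_{j-1})-\Lambda_H(z_j)\}.
$$
By Rényi's representation the $E_j$ are independent standard exponential variables. Also $0\le A_j\le E_j$.

Let $\mathbf E_j$ denote expectation given the $n-j$ smallest observations and their indicators. For $z\ge z_j$ set
$$
S(z):=(\overline H(z)/\overline H(z_j))^j,\qquad A(z):=j\{\Lambda_F(z)-\Lambda_F(z_j)\}.
$$
Conditionally, $z_{j-1}$ has survival function $S$, and the event $\{z_{j-1}\in dz,\ \delta_{[j]}=1\}$ has probability $S\,dA$. Therefore
$$
\mathbf E_j\delta_{[j]}=\int S\,dA=\mathbf E_jA_j,\qquad \mathbf E_jA_j^2=2\int AS\,dA=2\,\mathbf E_j(\delta_{[j]}A_j).
$$
So $\varepsilon_j:=A_j-\delta_{[j]}$, for $j=k,\dots,1$, are martingale differences. They have bounded fourth moments, and $\mathbf E_j\varepsilon_j^2=\mathbf E_jA_j$.

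Let $V$ be a weight or the square of a weight. The function $uV(u)$ is continuous and of bounded variation on $[0,1]$. Summation by parts gives, for arbitrary reals $y_0,\dots,y_k$,
$$
\Big|\sum_{j=1}^k\frac jkV\Big(\frac jk\Big)(y_{j-1}-y_j)\Big|\le C_V\max_j|y_j|.\tag{5.2}
$$
By (2.1), $\Lambda_F-p\Lambda_H$ has a finite limit at infinity. Apply (5.2) to its values at the $z_j$, centred at that limit. Since $z_k\to\infty$ in probability,
$$
\frac1k\sum_jV(j/k)A_j=\frac pk\sum_jV(j/k)E_j+o_{\mathbf P}(1)\ \overset{\mathbf P}\to\ p\int_0^1V.\tag{5.3}
$$
We have $k^{-2}\sum V^2(j/k)\to0$. By orthogonality of martingale differences, the limit in (5.3) is therefore unchanged if $A_j$ is replaced by $\delta_{[j]}$ or by $\mathbf E_jA_j$. In particular $\widehat p\to p$, and the denominator of the estimator, divided by $k$, tends to $p$.

The martingale $k^{-1/2}\sum L(j/k)\varepsilon_j$ thus has conditional variance tending to $p\int L^2$. The fourth moments of its increments sum to $O(1/k)$. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), it converges in law to $\mathcal N(0,p\int L^2)$.

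For the bias, put $\alpha:=pt=\gamma\beta_1$. By (2.1),
$$
\gamma_1^{-1}\log z=\Lambda_F(z)+\log C_1+B(z),\qquad B(z)=(D_1C^{-\alpha}+o(1))\,\overline H(z)^\alpha .
$$
Hence
$$
\xi_j-\gamma_1\delta_{[j]}=\gamma_1\varepsilon_j+\gamma_1j\{B(z_{j-1})-B(z_j)\}.
$$
The $\overline H(z_j)$ are uniform order statistics, so $\max_{0\le j\le k}|(n/k)\overline H(z_j)-j/k|\to0$ in probability. With $\lambda_1:=\lambda\mathbf 1\{\beta_1\le\beta_2\}$, it follows that, uniformly in $j$,
$$
\sqrt k\,B(z_j)=\lambda_1D_1C^{-\alpha}(j/k)^\alpha+o_{\mathbf P}(1).
$$
By (5.2) and the convergence of Riemann–Stieltjes sums,
$$
\frac{\gamma_1}{\sqrt k}\sum_jjL(j/k)\{B(z_{j-1})-B(z_j)\}\ \overset{\mathbf P}\to\ -\gamma_1\lambda_1D_1C^{-\alpha}\alpha\int_0^1u^\alpha L(u)\,du=p\lambda m\,g_L(t).
$$

Dividing by the denominator proves the theorem for constant coefficients. The same computation shows that each $k^{-1/2}\sum_jL_i(j/k)(\xi_j-\gamma_1\delta_{[j]})$ is $O_{\mathbf P}(1)$. So replacing $c_i$ by $\widehat c_i$ adds only $o_{\mathbf P}(1)$. ∎

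### 5.2. Proof of Theorem 3.2

For (i) we adapt the argument by which van der Vaart (1991) deduces differentiability from the existence of a regular estimator.

*Step 1: submodels.* Put $p_1:=p$ and $p_2:=1-p$. Take $i\in\{1,2\}$, $\alpha\ge0$ and $0\le\epsilon\le1$. Let $x_1,x_2$ be independent positive variables with hazard rates $p_1,p_2$, except that the rate of $x_i$ is multiplied by $1+\epsilon e^{-\alpha x}$. Let $P_{i,\alpha,\epsilon}$ be the law of their minimum $x$ together with the index $\iota$ attaining it. Write $P_0$ when $\epsilon=0$. Then
$$
\log\frac{dP_{i,\alpha,\epsilon}}{dP_0}=\mathbf 1\{\iota=i\}\log(1+\epsilon e^{-\alpha x})-\epsilon p_i\int_0^xe^{-\alpha y}dy .
$$
A Taylor expansion gives local asymptotic normality at $\epsilon=0$, with scores $\psi_{i,\alpha}$ satisfying
$$
\mathbf E_0\,\psi_{i,\alpha}\psi_{i',\alpha'}=\mathbf 1\{i=i'\}\,p_i\int_0^1u^{\alpha+\alpha'}du.\tag{5.4}
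$$
The Fisher information is at most one for every $\epsilon$. So the $N$-fold products at $\epsilon$ and $\epsilon'$ are within $O(\sqrt N|\epsilon-\epsilon'|)$ of each other in total variation.

Now take $\alpha>0$, $\epsilon=1$, $X=e^{\gamma x_1}$ and $Y=e^{\gamma x_2}$. Then (2.1) holds with $\beta_1=\beta_2=\alpha/\gamma$. For $i=1$ we have $D_1=p/\alpha$ and $m=-\gamma_1C^{-\alpha}/(1+\alpha/p)$. For $i=2$ we have $D_1=0$ and $m=0$.

Let $N:=ck$. The estimator $T_k$ is a function of the pairs
$$
\big(\gamma^{-1}\log(Z_{n-j+1:n}/Z_{n-N:n}),\ \delta_{[j]}\big),\qquad j\le N.
$$
Given $Z_{n-N:n}$, they form an ordered sample from $P_{i,\alpha,\epsilon_n}$, where $\epsilon_n:=Z_{n-N:n}^{-\alpha/\gamma}$. Under (2.2),
$$
\sqrt N\epsilon_n\overset{\mathbf P}\to\eta:=\lambda c^{\alpha+1/2}C^{-\alpha}.
$$
Every $\eta>0$ arises in this way, and $k_n$ can be chosen to pass through all large integers.

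Put $S_k:=\sqrt N(1-T_k/\gamma_1)$. The total variation bound shows that, under $P^N_{i,\alpha,\eta/\sqrt N}$,
$$
S_k\overset{\mathcal D}\to\mathcal N\big(\eta\mu_i(\alpha),\,c\sigma^2/\gamma_1^2\big),\qquad|\mu_1(\alpha)|\le\frac{\kappa c^{-\alpha}}{1+\alpha/p},\qquad\mu_2(\alpha)=0.\tag{5.5}
$$
Under $P_0^N$, which corresponds to exact Pareto laws, the limit is centred.

We need one more submodel, in which both hazard rates are multiplied by $1+\eta/\sqrt N$. Its score is $\psi_{1,0}+\psi_{2,0}$. By homogeneity, this change divides $T_k$ in law by $1+\eta/\sqrt N$. So the limiting mean of $S_k$ is $\eta$.

*Step 2: representation of the means.* Restrict $\alpha$ to the rationals. Along a subsequence, under $P_0^N$, the variable $S_k$ and the normalized sums of all the scores $\psi$ converge jointly. Call the limits $S$ and $\Gamma(\psi)$; the latter form a Gaussian family with covariances (5.4).

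By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $S_k$ along the submodel with score $\psi$ is
$$
\mathbf E\big[\mathbf 1\{S\in\cdot\}\exp\{\eta\Gamma(\psi)-\tfrac12\eta^2\mathbf E\Gamma(\psi)^2\}\big].
$$
The derivative of its mean at $\eta=0$ is $\mathbf E[S\,\Gamma(\psi)]$. By (5.4) and the Riesz representation theorem, there are $J_1,J_2\in L^2(0,1)$ such that
$$
\mu_i(\alpha)=\int_0^1u^\alpha J_i(u)\,du,\qquad\int_0^1(J_1+J_2)=1,\qquad\sum_{i=1}^2\frac1{p_i}\int_0^1J_i^2\le\frac{c\sigma^2}{\gamma_1^2}.
$$

*Step 3: removing $J_2$ and $c$.* All moments of $J_2$ of positive integer order vanish, so $J_2=0$. For $|z|>1$,
$$
\int_0^1\frac{J_1(u)}{z-u}\,du=\sum_{j\ge0}z^{-j-1}\int_0^1u^jJ_1(u)\,du .
$$
By (5.5) the series converges for $|z|>1/c$. The Cauchy transform on the left therefore continues analytically across $(1/c,1)$. Stieltjes inversion shows that $J_1=0$ almost everywhere on that interval.

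Put $L(u):=c^{-1}J_1(u/c)$ for $0<u<1$. Then $\int L=1$ and $\int L^2\le p\sigma^2/\gamma_1^2$. By (5.5) and continuity in $\alpha$, $|g_L|\le\kappa$ on $(0,\infty)$. Now (5.1) gives (i).

*Proof of Remark 3.1.* The joint law of the observations below $z_n$ and of the number of exceedances does not depend on $(\alpha,\eta)$. That number is $k(1+o_{\mathbf P}(1))$. Given it, the rescaled log-excesses form a sample from $P_{1,\alpha,\eta/\sqrt k}$. The likelihood ratios therefore have the same Gaussian limit as above. Step 2, applied to the scores $\psi_{1,\alpha}$ with $\alpha\ge0$, yields $L$ with $\int u^\alpha L=\mu(\alpha)$ for rational $\alpha$ and $\int L^2\le p\sigma^2/\gamma_1^2$. Again (5.1) concludes.

*Proof of (ii).* Cover $(0,\infty)$ by the neighbourhoods of Lemma 6.1. Combine the corresponding polynomials by a locally finite continuous partition of unity. By convexity, this gives polynomials $f^{[b]}\in\mathcal F(b,\kappa)$ with $\|f^{[b]}\|^2\le(1+\epsilon)v(b,\kappa)$. Their degrees are locally bounded and their coefficients are continuous in $b$. Apply Theorem 3.1 to the weight associated with $f^{[\widehat b]}$. ∎

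### 5.3. Proof of Theorem 3.3

The generating function $\sum_ia^i\mathcal L_i(-\log u)=u^{a/(1-a)}/(1-a)$ shows that $L^{(a)}$ corresponds to
$$
f^{(a)}(w):=1-\frac{q_aw}{1-aw},\qquad\|f^{(a)}\|^2=1+\frac{q_a^2}{1-a^2}=1+\frac{b^2(1-a^2)^3}{\Delta_a^2}.
$$
Clearing denominators and comparing coefficients gives the identity
$$
(1+bw)f^{(a)}(w)=\kappa_a-\frac{b(a+b)}{\Delta_a}\,\frac{(w-a)^2}{1-aw}.\tag{5.6}
$$
The right side is concave on $[0,1]$, is at most $\kappa_a$, and equals one at $w=0$. So $f^{(a)}\in\mathcal F(b,\kappa_a)$ exactly when the value at $w=1$ is at least $-\kappa_a$. This is condition (3.1).

Let $f\in\mathcal F(b,\kappa_a)$. If $a>0$, then (5.6) at $w=a$ gives $f(a)\le f^{(a)}(a)$. By the Cauchy–Schwarz inequality,
$$
\frac{q_aa}{1-a^2}\le1-f(a)\le(\|f\|^2-1)^{1/2}\frac a{(1-a^2)^{1/2}} .
$$
If $a=0$, then $(1+bw)f(w)\le1$ with equality at $w=0$, which forces $f_1\le-b$. In both cases $\|f\|\ge\|f^{(a)}\|$, with equality only for $f=f^{(a)}$. Since the minimum defining $v$ is attained, the first assertion follows. Attainment by the estimator follows from Theorem 3.1.

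Finally, the left side of (3.1) is at most $ab+b^2(1-a)$, and the right side equals $2+4ab+2a^2b^2$. So (3.1) holds if $b^2\le2$, that is $p\ge\sqrt2-1$. It also holds if $1-a\le2a^2$, that is $a\ge1/2$. ∎

### 5.4. Proof of Theorem 3.4

We construct an equioscillating function and certify its near-optimality by a contour integral. Functions of the form $\cos\sqrt{z^2+\theta^2}$, and interpolation at their extrema, are classical tools for entire functions of exponential type; see Akhiezer (1956). Here they are transplanted to the disc.

Put $\rho:=b^{-1/2}$ and $\chi:=\{b(\theta^2-\pi^2/4)\}^{1/2}$. Then $\rho\to0$, $\rho\chi\le\pi$ and $\chi^2\ge\pi b/\kappa\to\infty$. All estimates below are uniform in $\theta\in(\pi/2,\pi]$.

*Step 1: reformulation.* The formula $Q(\zeta):=\kappa^{-1}(1+b\zeta^2)f(\zeta^2)$ maps $\mathcal F(b,\kappa)$ bijectively onto the even functions $Q\in\mathbb H^2$ satisfying
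$$
Q(0)=1/\kappa,\qquad Q(\pm i\rho)=0,\qquad|Q|\le1\ \text{ on }(-1,1).\tag{5.7}
$$
On the unit circle $b-1\le|1+b\zeta^2|\le b+1$. So it suffices to prove that the minimum of
$$
\|Q\|^2=\frac1\pi\int_0^\pi|Q(e^{i\varphi})|^2d\varphi
$$
under (5.7) is equivalent to $\frac e{4\pi}e^{\pi\chi/2}$.

*Step 2: upper bound.* Fix an odd real polynomial $P$. Set
$$
\Theta(\zeta):=M\operatorname{artanh}\zeta+P(\zeta),\qquad U(\varphi):=\operatorname{Im}P(e^{i\varphi})-\tfrac\pi4P'(0),
$$
where the real number $M$ is determined by $\Theta(i\rho)=i\rho\chi$. This equation reads
$$
M\arctan\rho+P'(0)\rho+O(\rho^3)=\rho\chi,
$$
so $M=\chi-P'(0)+o(1)$.

Define $\Omega$ by $\Omega^2:=\Theta^2+\theta^2$. Both $\cos\Omega$ and $(\sin\Omega)/\Omega$ are single-valued, even and analytic in the disc. Where $|\Theta|$ is large we use the root $\Omega=\Theta+O(1/|\Theta|)$. Put
$$
Q_*:=-\cos\Omega .
$$
This function is bounded in the disc, because $\operatorname{Im}\Theta$ is. It satisfies (5.7), since $\Omega(0)^2=\theta^2$, $\Omega(i\rho)^2=\pi^2/4$, and $\Omega$ is real on $(-1,1)$.

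On the upper semicircle $\operatorname{Im}\operatorname{artanh}\zeta=\pi/4$. Hence, uniformly in $0<\varphi<\pi$,
$$
\Omega/\Theta\to1,\qquad\cot\Omega\to-i,\qquad|\cos\Omega|\sim|\sin\Omega|\sim\tfrac12e^{\pi\chi/4+U(\varphi)}.\tag{5.8}
$$
It follows that
$$
\|Q_*\|^2\sim\frac{e^{\pi\chi/2}}{4\pi}\int_0^\pi e^{2U}d\varphi.\tag{5.9}
$$

*Step 3: lower bound.* By Lemma 6.1 we need only consider polynomials $Q$ satisfying (5.7). In the disc, $\operatorname{Re}(1-\zeta^2)^{-1}>1/2$, so $\operatorname{Re}\Theta'>0$ once $M$ is large. As the disc is convex, $\Theta$ is then injective. In particular it vanishes only at $0$, and it is real only on $(-1,1)$.

Consider the odd meromorphic function
$$
R(\zeta):=\frac{1-\zeta^2}{\zeta^2+\rho^2}\,\frac{\Omega}{\Theta\sin\Omega}.
$$
Every residue of $(Q-Q_*)R$ in the disc is non-negative. There are three cases.

- At $\pm i\rho$ the singularity is removable, by (5.7).
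- At a point $\zeta\ne0$ where $\Omega^2=\pi^2j^2$ with $j\ge1$, the value $\Theta(\zeta)$ is real, and hence so is $\zeta$. There $Q_*=-(-1)^j$, and the residue is
$$
\frac{\pi^2j^2(1-\zeta^2)}{(\zeta^2+\rho^2)\,\Theta^2\,\Theta'}\,\{1+(-1)^jQ(\zeta)\}\ \ge0 .
$$
- At $0$ we have $Q-Q_*=O(\zeta^2)$. If $\kappa>1$, then $R$ has a simple pole and the singularity is removable. If $\kappa=1$, then $Q_*=1+O(\zeta^4)$ and $R\sim-2\pi^2/(\rho^2\Theta'(0)^3\zeta^3)$. The residue is $-\pi^2Q''(0)/(\rho^2\Theta'(0)^3)$. It is non-negative because $Q$ attains its maximum over $(-1,1)$ at $0$.

The poles accumulate at $\pm1$, so we cut these points off along the arcs $\operatorname{Re}\operatorname{artanh}\zeta=\pm y$. With $b$ and $\kappa$ held fixed, let $y\to\infty$ through values for which $My+P(1)\in\pi(\mathbb Z+\frac12)$. On these arcs $\operatorname{Re}\Omega$ is within $o(1)$ of $\pi(\mathbb Z+\frac12)$, so eventually $|\sin\Omega|\ge1/2$. The integrand is thus bounded on the arcs, whose lengths tend to zero. It is also bounded on the circle, by (5.8). The residue theorem gives
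$$
\frac1{2\pi i}\oint_{|\zeta|=1}QR\,d\zeta\ \ge\ \frac1{2\pi i}\oint_{|\zeta|=1}Q_*R\,d\zeta .
$$

By (5.8), $\zeta Q_*R\to2\sin\varphi$ uniformly on the upper semicircle. As $\zeta Q_*R$ is even, the right side tends to $4/\pi$. Also by (5.8), $|R|\sim4\sin\varphi\,e^{-\pi\chi/4-U}$. The Cauchy–Schwarz inequality, applied to the left side, now yields, uniformly in $Q$,
$$
\|Q\|^2\ge(1+o(1))\,\frac{e^{\pi\chi/2}}{\pi\int_0^\pi e^{-2U}\sin^2\varphi\,d\varphi}.\tag{5.10}
$$

*Step 4: choice of $P$.* By Lemma 6.2, the integrals in (5.9) and (5.10) can be made arbitrarily close to $e$ and $4/e$ respectively. Both constants are then arbitrarily close to $e/(4\pi)$. ∎

### 5.5. Proof of Proposition 3.1

Put $L(u):=pu^{p-1}K_r(u^p)$, $\alpha:=pt$ and $a_i:=1/(p(2i+1))$, so that $\mu=\sum_{i=0}^r a_i$. The substitution $s=u^p$ shows that the kernel estimator has variance $\gamma_1^2p^{-1}\int L^2$ and bias ratio $g_L$. A beta integral gives
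$$
\int_0^1u^\alpha L(u)\,du=\prod_{i=0}^r(1+a_i\alpha)^{-1},\qquad\text{whence}\qquad\int_0^1L(u)\log(1/u)\,du=\mu .
$$

Apply Theorem 3.1 at level $k'$. For $\widehat\gamma_{1,k'}[-\log]$, the quantities $\int L^2$ and $\int u^\alpha L$ are replaced by $2e^{\mu-2}$ and $e^{(2-\mu)\alpha}(1+\alpha)^{-2}$. The variance comparison is then Lemma 6.3.

For the bias, note that $\bar a:=(a_0+a_1)/2=2/(3p)\ge1$. Hence
$$
(1+a_0\alpha)(1+a_1\alpha)\le(1+\bar a\alpha)^2\le(1+\alpha)^2e^{2(\bar a-1)\alpha}.
$$
Since $1+a_i\alpha<e^{a_i\alpha}$ for $i\ge2$, we obtain $\prod_i(1+a_i\alpha)<(1+\alpha)^2e^{(\mu-2)\alpha}$. ∎

**Conclusion.** Under weak censoring, Worms's estimator lies off the bias–variance frontier: $\widehat\gamma^\dagger_{1,k}$ improves its bias and its variance together, with no second-order estimation. Under very strong censoring the trade-off is unavoidable, and Theorem 3.4 gives its exact asymptotic size. Where (3.1) fails, we have characterized the frontier as a convex minimum but have no closed form for it at fixed $b$. All the comparisons are asymptotic, and the finite-sample behaviour of the new estimators remains to be studied.

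## 6. Appendix

**Lemma 6.1.** *Let $b_0>0$, $\kappa\ge1$ and $\epsilon>0$. There is a polynomial $f$ such that $f\in\mathcal F(b,\kappa)$ and $\|f\|^2<(1+\epsilon)v(b,\kappa)$ for all $b$ in a neighbourhood of $b_0$.*

*Proof.* Let $f_*$ be the minimizer at $b_0$. For $r<1$ close to one, put $d:=2b_0(1-r)<1$ and $\widetilde f(w):=(1-dw)f_*(rw)$. Then $\|\widetilde f\|\le(1+d)\|f_*\|$. On $[0,1]$,
$$
|\widetilde f(w)|\le\frac\kappa{(1+dw)(1+b_0rw)}\le\frac\kappa{1+b_1w},\qquad b_1:=b_0(2-r)>b_0 .
$$
Fix $r$ so that $(1+d)^2<1+\epsilon$, and fix $b_2\in(b_0,b_1)$. The function $\widetilde f$ is analytic beyond the closed disc, so its Taylor polynomials differ from it by at most $o(1)\,w$ on $[0,1]$. A Taylor polynomial $f$ of high degree therefore belongs to $\mathcal F(b,\kappa)$ for all $b\le b_2$. It also satisfies $\|f\|^2<(1+\epsilon)v(b_0,\kappa)$.

It remains to note that $v(\cdot,\kappa)$ is lower semicontinuous. Indeed, weak convergence in $\mathbb H^2$ implies pointwise convergence in the disc. So any weak limit of minimizers, as $b\to b_0$, lies in $\mathcal F(b_0,\kappa)$. ∎

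**Lemma 6.2.** *There is a sequence of odd real polynomials $P$ along which*
$$
\int_0^\pi e^{2U}d\varphi\to e\qquad\text{and}\qquad\int_0^\pi e^{-2U}\sin^2\varphi\,d\varphi\to\frac4e .
$$

*Proof.* Extend $\frac12\log\max(\sin\varphi,\epsilon)$ from $(0,\pi)$ to an odd $2\pi$-periodic function. By symmetry about $\pi/2$, its Fejér means contain only the terms $\sin(2j+1)\varphi$. They are thus of the form $\operatorname{Im}P(e^{i\varphi})$, with $P$ odd and real and
$$
P'(0)=\frac2\pi\int_0^\pi\operatorname{Im}P(e^{i\varphi})\sin\varphi\,d\varphi .
$$
These means converge boundedly at every point of $(0,\pi)$. Let the degree tend to infinity, and then let $\epsilon\to0$. Since $\int_0^\pi\sin\varphi\log\sin\varphi\,d\varphi=2\log2-2$, we get $e^{2U}\to\frac e2\sin\varphi$. Dominated convergence applies to both integrals at each stage. ∎

**Lemma 6.3.** *Let $L\in L^2(0,1)$ be non-negative with integral one, and put $\mu:=\int_0^1L(u)\log(1/u)\,du$. Then $\int L^2\ge2e^{\mu-2}$. Equality is possible only if $L$ is proportional to $(2-\mu-\log u)_+$.*

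*Proof.* Extend $L$ by zero and put $u_0:=e^{2-\mu}$. Then
$$
2=\int_0^\infty L(u)\log\frac{u_0}u\,du\le\int_0^{u_0}L(u)\log\frac{u_0}u\,du\le\Big(2u_0\int L^2\Big)^{1/2}.
$$
The last step is the Cauchy–Schwarz inequality, which also gives the condition for equality. ∎
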